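# Impact of Dimension in Integral Reinforcement Learning: Sharp Quadrature Sample Sizes for Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral reinforcement learning (IntRL) evaluates a policy by applying an $N$-point quadrature rule to the utility on each time window. Cao and Pan obtained local error rates $O(N^{-2})$ for the trapezoidal rule and $O(N^{-b})$ for Bayesian quadrature (BQ) with a Matérn kernel, with constants that depend on conditioning. We determine how large $N$ must be for controllable linear-quadratic problems with $n$ states. We assume exact samples, windows of equal length, and optimal closed-loop poles of bounded modulus.

For every rule with at most $c\sqrt n$ nodes, we give a problem with data of norm at most one on which every near-optimal policy is evaluated with worst-case relative error above 50%. For the trapezoidal rule and evenly spaced Matérn BQ, the same happens up to $cn$ nodes. Both bounds are attained, with no dependence on conditioning. Once $N\ge Cn$, IntRL has a locally attracting fixed point with relative value error $O((n/N)^2)$ for the trapezoidal rule and $O((n/N)^{b+1})$ for BQ with integer smoothness $b$. Gauss quadrature achieves $2^{-N}$, again locally, once $N\ge C\sqrt n$.

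## 1 Introduction

IntRL learns a continuous-time controller without a model of the drift (Vrabie et al., 2009). It runs policy iteration (PI), alternating policy evaluation (PEV) with policy improvement (PIM). PEV needs the integral of the utility $l$ over a time window, which sampled data provide only through a quadrature rule:
$$\int_0^1 l(s)\,ds\approx\sum_{j=1}^N w_j\,l(t_j).\tag{1}$$

Cao and Pan (2024) traced the error in (1) through PI by treating PI as an inexact Newton method. Their rates favor BQ with a smooth kernel over the trapezoidal rule. Their constants contain the inverse of the linearized Hamilton–Jacobi–Bellman operator and the pseudo-inverse of the data matrix. The rates therefore do not say how many samples a large system needs, and that paper lists high dimension as a main limitation of IntRL.

An example shows what can go wrong. Take a chain of 31 integrators with identity cost weights. All its optimal closed-loop poles have modulus 1 rad/s. Sample it at 10 Hz, about thirty times the Nyquist rate of these poles, and start trapezoidal IntRL at the optimal controller. The iteration either destabilizes the plant or drives the cost to infinity (Section 4). **The required sampling rate depends on the number of poles as well as on their speed.**

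Earlier analyses leave this dependence undetermined. Pang et al. (2022) show that the iteration of Kleinman (1968) tolerates small errors, with a problem-dependent tolerance. Discretization errors have also been bounded for stochastic problems (Cao et al., 2024), for high-order PEV (Mou and Zhu, 2024) and for off-policy PI (Yao and Zhu, 2026), again with problem-dependent constants. Hall et al. (2026) show that mismatched spatial quadratures can prevent PI from converging. Problem-dependent constants can hide a great deal: with noisy data, learning to stabilize a discrete-time linear system can take exponentially many samples in $n$ (Tsiamis et al., 2022).

For linear-quadratic problems satisfying Assumption 1 below, we make three contributions. **(1)** We prove that every quadrature rule needs $\Omega(\sqrt n)$ nodes, and that evenly spaced rules with weights $O(1/N)$ need $\Omega(n)$. The second class includes Matérn BQ of any fixed integer smoothness. **(2)** We prove matching local convergence results that contain no condition number, stability margin or controllability constant. **(3)** For the trapezoidal rule, we show that the worst-case error has exact order $(n/N)^2$ above the threshold. When $N\le n/4+1$, IntRL can fail from every stabilizing gain.

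Section 2 formulates the problem, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Problem Formulation

Consider
$$\dot x=Ax+Bu,\qquad l(x,u)=x^\top Qx+|u|^2,\qquad x\in\mathbb R^n,$$
with $(A,B)$ controllable, $Q\succ0$, and any number of inputs. An input weight can be absorbed into $B$. For the policy $u=-Kx$, put
$$A_K=A-BK,\qquad Q_K=Q+K^\top K,\qquad \mathcal L_KX=A_K^\top X+XA_K.$$
A stabilizing gain has cost $V^K(x)=x^\top P_Kx$, where $\mathcal L_KP_K=-Q_K$. The optimal value function is $V^*(x)=x^\top P^*x$, the optimal gain is $K^*=B^\top P^*$, and $A_*=A_{K^*}$.

**Assumption 1 (Sampling and Pole Speed).** All windows have length 1 and use the same rule (1), with nodes in $[0,1]$. Samples are exact. The basis consists of the quadratic monomials, and the data matrix has full column rank. The eigenvalues of $A_*$ have modulus at most $\omega$, where $\omega\ge2$ is fixed.

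Let $\mathcal C_n$ be the class of such problems with $n$ states. It contains every controllable problem with $Q\succ0$ and $\|A\|,\|B\|,\|Q\|\le1$, because the Hamiltonian matrix then has norm at most 2.

Each window contributes to PEV one equation
$$\hat V(x(t))-\hat V(x(t+1))=\sum_j w_j\,l\big(x(t+t_j),u(t+t_j)\big).\tag{2}$$
For stabilizing $K$, the form $\hat V^K(x)=x^\top\hat P_Kx$ below satisfies (2) from every state, so it is the least-squares solution. IntRL is therefore the iteration
$$\textbf{PEV:}\quad \hat P_K=\sum_{m\ge0}\sum_jw_j\,e^{A_K^\top(m+t_j)}Q_Ke^{A_K(m+t_j)},\qquad \textbf{PIM:}\quad K_{i+1}=\mathcal F(K_i):=B^\top\hat P_{K_i}.\tag{3}$$
It continues as long as the gains are stabilizing. We measure accuracy by
$$\operatorname{err}(V)=\sup_{x\ne0}\frac{|V(x)-V^*(x)|}{V^*(x)},$$
which is the uniform error on the domain $\{V^*\le1\}$. Thus $\operatorname{err}(\hat V^K)$ is the error of the learned value function, and $\operatorname{err}(V^K)$ is the true suboptimality of the controller.

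**Definition 1 (Order).** A sequence of rules has order $p$ if, for some $\Gamma$, all $N$ and all smooth $f$,
$$\Big|\sum_jw_jf(t_j)-\int_0^1f\Big|\le\Gamma N^{-p}\sum_{k=0}^p\|f^{(k)}\|_{L^1(0,1)}.$$

Evenly spaced nodes are $t_j=(j-1)h$ with $h=1/(N-1)$. Constants $c,C>0$ may change between lines and depend only on $\omega$, $p$ and $\Gamma$.

We ask two questions. **(1)** How many samples per window suffice on all of $\mathcal C_n$? **(2)** How far can a better rule reduce this number?

## 3 Theoretical Analysis

### 3.1 Convergence Analysis of PI

The class $\mathcal C_n$ contains problems with arbitrarily slow poles and arbitrarily ill-conditioned $P^*$. Neither affects the sample size.

**Theorem 1 (Rules of Fixed Order).** Suppose the rules have order $p\ge2$ and $N\ge Cn$. For every problem in $\mathcal C_n$, the map $\mathcal F$ has a stabilizing fixed point $\bar K$ with
$$\operatorname{err}(\hat V^{\bar K})\le C(n/N)^p,\qquad \operatorname{err}(V^{\bar K})\le C(n/N)^{2p}.$$
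The derivative of $\mathcal F$ at $\bar K$ has spectral radius at most $C(n/N)^p<1$. Hence IntRL converges to $\bar K$ from a neighborhood of $\bar K$.

The proof is in Appendix B. Its main estimate says that, at time $s\in[1/n,n]$, a near-optimal closed loop moves at speed $O(\sqrt{n/s})$ in the norm $\sqrt{V^*}$. It can move at speed of order $n$ initially, but its path length over one window is only $O(\sqrt n)$. The doubled exponent for the true cost is the familiar quadratic behavior near an optimum (Mania et al., 2019).

Nodes that cluster at the start of the window can exploit the short path length. Write $\|\Delta\|_*^2=\sup_{x\ne0}\int_0^\infty|\Delta e^{A_*t}x|^2dt\,/\,V^*(x)$.

**Theorem 2 (Gauss Quadrature).** Use the Gauss–Legendre rule with $N\ge C\sqrt n$. For every problem in $\mathcal C_n$ and every initial gain with $\|K_0-K^*\|_*\le e^{-C\sqrt n}$, all iterates are stabilizing. They converge to a locally attracting fixed point $\bar K$ with
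$$\operatorname{err}(\hat V^{\bar K})\le2^{-N},\qquad \operatorname{err}(V^{\bar K})\le4^{-N}.$$

The proof is in Appendix C.

### 3.2 Lower Bounds on the Computational Error

Let $\Sigma$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. All our lower bounds use the single-input problem
$$A=\tfrac12I+\tfrac14\Sigma,\qquad B=e_n,\qquad Q=qI,\qquad 0<q\le1.\tag{4}$$
Its data have norm at most one, so it belongs to $\mathcal C_n$.

**Theorem 3 (Necessary Sample Sizes).** Consider (4) in either of the following cases.

(a) The nodes and real weights are arbitrary, $\varepsilon=1/100$, $q\le\varepsilon/(16\max\{1,\sum_j|w_j|\})$, and $N\le\sqrt n/65$.

(b) The nodes are evenly spaced, $w_j\le\gamma h$ for all $j$ and some $\gamma\ge1$, $\varepsilon=1/(400\gamma)$, $q\le\varepsilon/16$, and $2\le N\le\varepsilon n/41$.

Then every stabilizing gain with $\operatorname{err}(V^K)\le\varepsilon$ has $\operatorname{err}(\hat V^K)>1/2$.

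The proof is in Appendix D. The statement covers all gains. However IntRL is initialized, no iterate has both a near-optimal controller and an accurate value function. The quadratic gap between (a) and (b) resembles the gap between clustered and evenly spaced nodes in stable polynomial approximation (Platte et al., 2011).

For the trapezoidal rule we can say more.

**Theorem 4 (Trapezoidal Rule).** Apply trapezoidal IntRL to (4).

(a) If $N\le n/4+1$, then from every stabilizing $K_0$, either some iterate is not stabilizing or $V^{K_i}(B)\to\infty$ doubly exponentially.

(b) If $q\le1/128$ and $N\ge Cn$, then of any two consecutive value iterates, at least one has error at least $c(n/N)^2$.

The proof is in Appendix E. Part (a) reflects the classical principle that a loop's bandwidth must exceed the sum of the unstable poles (Stein, 2003).

### 3.3 Sample Size of IntRL for Different Quadrature Rules

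It remains to place the two rules of Cao and Pan within Definition 1.

**Lemma 1 (Orders).** On evenly spaced nodes, the trapezoidal rule has order 2. BQ with a Matérn kernel of fixed length scale, whose native space is the Sobolev space $W_2^b$ for an integer $b\ge1$, has order $b+1$. In both cases $|w_j|\le Ch$.

The proof is in Appendix F. Extra accuracy of kernel methods on smooth functions is a known phenomenon (Schaback, 2018), and the size of BQ weights is studied by Karvonen et al. (2019). We prove the $L^1$ form that we need.

Given a sequence of rules, let $N_\varepsilon(n)$ be the least $N$ for which every problem in $\mathcal C_n$ has a locally attracting fixed point with both errors at most $\varepsilon$. Theorems 1–3 and Lemma 1 give the following.

**Corollary 1 (Sharp Sample Sizes).** Fix a sufficiently small $\varepsilon>0$, depending on the kernel in the case of BQ. Every sequence of rules has $N_\varepsilon(n)=\Omega(\sqrt n)$. Moreover:

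| Rule | $N_\varepsilon(n)$ | Value error above the threshold |
|---|---|---|
| Trapezoidal | $\Theta(n)$ | $O((n/N)^2)$ |
| Matérn BQ, evenly spaced | $\Theta(n)$ | $O((n/N)^{b+1})$ |
| Gauss–Legendre | $\Theta(\sqrt n)$ | at most $2^{-N}$ |

A smoother kernel improves the rate above the threshold, but the threshold stays linear in $n$.

## 4 Examples

**Example 1 (Integrator Chain).** Let $A=\Sigma$, $B=e_n$ and $Q=I$. By the return difference identity, the optimal poles are the stable roots of $\sum_{k=0}^n(-s^2)^k$. These are $ie^{i\pi k/(n+1)}$ for $1\le k\le n$, so
$$K^*B=-\operatorname{tr}A_*=\cot\frac{\pi}{2n+2}.$$
For $n=31$ this exceeds $20.35$. With $N=11$, we get $\frac h2K^*B>1.017$. By (17) in Appendix E, trapezoidal IntRL started at $K^*$ has $V^{K_i}(B)\ge10\cdot1.017^{2^i}$ for as long as its gains are stabilizing.

**Example 2 (Exponential Ill-Conditioning).** In (4), the first entry of $e^{-As}B$ has squared $L^2$ norm $16^{1-n}\binom{2n-2}{n-1}\le4^{1-n}$. Formula (14) in Appendix D then gives $V^*(e_1)\ge4^{n-1}$, while Lemma 2 gives $V^*(e_n)\le4n$. So $P^*$ has exponentially large norm and condition number. Theorem 1 nevertheless needs only $O(n)$ samples per window.

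## 5 Conclusion and Discussion

For linear-quadratic problems with bounded optimal poles, the state dimension determines the worst-case quadrature sample size of IntRL. It is of order $n$ for both rules studied by Cao and Pan. Gauss nodes reduce it to order $\sqrt n$, and no rule does better.

The upper bounds are local, and Theorem 1 does not quantify its neighborhood. They also rely on exact samples and equal windows, which make the PEV equations consistent. With noise, the conditioning of the data matrix matters again. The lower bounds apply to IntRL with a quadrature rule, and do not restrict methods that identify the dynamics. Global convergence at these sample sizes remains open.

# Appendix

## A Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. For matrix-valued functions, $\|\cdot\|_2$ uses the Frobenius norm pointwise.

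A *trajectory* is a solution $(x,u)$ of the plant equation with $x,u\in L^2$. Its initial state is $x_0$ and its cost is $J$. With $v_*=u+K^*x$, completing the square gives $J=V^*(x_0)+\|v_*\|_2^2$.

Let $W_K$ be the controllability Gramian of $(A_K,B)$, and let $W_*=W_{K^*}$. We use two coordinate systems, one with $P^*=I$ and one with $W_*=I$. In the first, the Riccati equation reads $A_*+A_*^\top+BB^\top=-Q$, which implies $W_*\preceq(P^*)^{-1}$. Both systems therefore satisfy
$$A_*+A_*^\top+BB^\top\preceq0,\qquad P^*\preceq I,\qquad W_*\preceq I.\tag{5}$$

The next lemma uses the triangular form of a dissipative matrix, an idea going back to Livšic (1954). Its bound on $\|A_*\|$ is a relative of Newman's (1976) inequality for exponential sums.

**Lemma 2.** For a problem in $\mathcal C_n$, in coordinates satisfying (5),
$$\|B\|_F^2\le2\omega n,\qquad\|A_*\|\le2\omega n,\qquad\|e^{zA_*}\|\le\exp\big(\omega|z|+2\sqrt{2\omega n|z|}\big)\quad(z\in\mathbb C).$$
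Moreover, $A_*=\Lambda+U$ with $\|\Lambda\|\le\omega$, and every solution of $\dot x=A_*x+Bv_*$ satisfies
$$\sup_t|x(t)|\le|x_0|+\|v_*\|_2,\qquad\|Ux\|_2\le\sqrt{2\omega n}\,\big(|x_0|+2\|v_*\|_2\big).$$

*Proof.* Pass to a unitary basis in which $A_*$ is upper triangular. Let $\Lambda$ be its diagonal and $U$ its strictly upper part. The matrix $G=-(A_*+A_*^{\mathsf H})$ satisfies $G\succeq BB^{\mathsf H}$, $G_{jj}\le2\omega$, and $U_{jk}=-G_{jk}$ for $j<k$. In particular, $\|B\|_F^2\le\operatorname{tr}G\le2\omega n$.

Entrywise, $|A_*|\le\omega(I+2T)$, where $T$ has ones in all positions above the diagonal and zeros elsewhere. The row and column sums of $T^m$ are at most $\binom{n-1}{m}\le n^m/m!$. This bounds $\|A_*\|$ and gives
$$\|e^{zA_*}\|\le e^{\omega|z|}\sum_m\frac{(2\omega n|z|)^m}{(m!)^2}\le\exp\big(\omega|z|+2\sqrt{2\omega n|z|}\big).$$

Let $x^{[j]}$ be $x$ with its first $j$ coordinates set to zero, and put $d_j=|G^{1/2}x^{[j]}|$. By triangularity, the remaining coordinates do not depend on the first $j$. Hence
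$$\tfrac{d}{dt}|x^{[j]}|^2=-d_j^2+2\operatorname{Re}\langle v_*,B^{\mathsf H}x^{[j]}\rangle\le-d_j^2+2|v_*|d_j\le|v_*|^2.$$
The case $j=0$ bounds $|x(t)|$. Integrating the first inequality gives $\|d_j\|_2\le|x_0|+2\|v_*\|_2$. Finally, $|(Ux)_j|=|(Gx^{[j]})_j|\le\sqrt{2\omega}\,d_j$, and we sum the squares over $j$. ∎

**Lemma 3 (Glover et al., 1988).** Let $M$ be a complex Hurwitz $n\times n$ matrix. Suppose $\|Fe^{Mt}x\|_2\le\alpha|x|$ for all $x$, and the controllability Gramian of $(M,B)$ is at most $\beta^2I$. Then $g(t)=Fe^{Mt}B$ satisfies $\int_0^\infty\|g\|\le2n\alpha\beta$.

*Proof.* The integral operator with kernel $g(t+s)$ has rank at most $n$ and norm at most $\alpha\beta$. So $g(t+s)=\sum_{i\le n}\sigma_ia_i(t)b_i(s)^{\mathsf H}$, with $\sigma_i\le\alpha\beta$ and continuous $a_i,b_i$ of unit $L^2$ norm. Set $s=t$ and apply Cauchy–Schwarz. ∎

## B Proof of Theorem 1

Put $\eta=(n/N)^p$ and $D_K=\hat P_K-P_K$. Let
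$$H_K=\begin{pmatrix}Q^{1/2}\\-K\end{pmatrix},\qquad Y(s)=H_Ke^{A_Ks}.$$
By Definition 1 and the Hahn–Banach theorem, the quadrature error of $f$ equals $\Gamma N^{-p}\sum_{k\le p}\int_0^1\varphi_kf^{(k)}$ for some functions with $|\varphi_k|\le1$. Extend them periodically and sum over the windows in (3). This gives
$$D_K=\Gamma N^{-p}\sum_{j+k\le p}\binom{j+k}{j}\int_0^\infty\varphi_{j+k}(s)\,Y^{(j)}(s)^\top Y^{(k)}(s)\,ds.\tag{6}$$

**Step 1: A compact family of gains.** For symmetric $S$, let $\|S\|_J$ be the supremum of $|\int x^\top Sx\,dt|/J$ over nonzero trajectories. It is finite because $Q\succ0$. If it vanishes, differentiating $\int_t^\infty x^\top Sx$ along optimal trajectories gives $S=0$. So it is a norm, and $\mathcal S=\{S:\|S\|_J\le1/2\}$ is compact and convex.

We use the following classical result (Willems, 1971; Yakubovich, 1973). Let $(A,B)$ be controllable and $M$ symmetric. Suppose $\int(x^\top Mx+|u|^2)$ dominates a positive multiple of $\|x\|_2^2+\|u\|_2^2$ on trajectories with $x_0=0$. Then $A^\top\Pi+\Pi A-\Pi BB^\top\Pi+M=0$ has a unique symmetric stabilizing solution.

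For $S\in\mathcal S$, the cost $J_S=J+\int x^\top Sx$ lies between $J/2$ and $3J/2$, so the result applies with $M=Q+S$. The solution $\Pi$ and the gain $K=B^\top\Pi$ are continuous in $S$, by the implicit function theorem. With $v=u+Kx$, we have $J_S=x_0^\top\Pi x_0+\|v\|_2^2$. Minimizing over trajectories gives
$$(1-\|S\|_J)P^*\preceq\Pi\preceq(1+\|S\|_J)P^*.\tag{7}$$
Consequently every trajectory satisfies
$$\|v\|_2^2\le\tfrac32J,\qquad J\le3V^*(x_0)+2\|v\|_2^2.\tag{8}$$

Fix such a gain, and abbreviate $\mathcal A=A_K$, $H=H_K$ and $D=D_K$.

**Step 2: Speed of the closed loop.** This step holds in both coordinate systems of Appendix A. By (7) and Lemma 2, $\|\mathcal A\|\le Cn$. Taking $v=0$ in (8) and using Lemma 2 gives
$$\|e^{\mathcal At}\|\le C,\qquad\|Yx_0\|_2\le\sqrt3\,|x_0|.$$

When $x_0=0$, (8) reads $\frac23\|v\|_2^2\le\|v_*\|_2^2\le2\|v\|_2^2$. The number $z^\top W_Kz$ is the supremum of $(z^\top x(t))^2/\|v\|_2^2$ over such trajectories and all $t$, and likewise for $W_*$ with $v_*$. Therefore $\frac23W_*\preceq W_K\preceq2W_*\preceq 2I$.

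When $v=0$, apply Lemma 2 to $\dot x=\Lambda x+Ux+Bv_*$. It gives $\int_0^s|\dot x|^2\le C(s+n)|x_0|^2$. Since $|\dot x(s)|\le C|\dot x(r)|$ for $r\le s$, we obtain $\|\mathcal Ae^{\mathcal As}\|\le C\sqrt{1+n/s}$. Define
$$\nu(s)=\min\big\{n,\max\{1,\sqrt{n/s}\}\big\},\qquad\nu(0)=n.$$
For $0\le k\le p+1$, we claim
$$\|\mathcal A^ke^{\mathcal As}\|\le C\nu(s)^k,\qquad\|H\mathcal A^ke^{\mathcal As}\|+\|\mathcal A^ke^{\mathcal As}B\|\le C\nu(s)^{k+1/2}.\tag{9}$$
The first bound holds for each fixed $k\ge1$ because $\mathcal A^ke^{\mathcal As}=(\mathcal Ae^{\mathcal As/k})^k$. For the second, apply $|f(0)|^2\le2\|f\|_2\|f'\|_2$ to $f(t)=Y(t)\mathcal A^ke^{\mathcal As}z$ and to $f(t)=B^\top e^{\mathcal A^\top t}(\mathcal A^ke^{\mathcal As})^\top z$.

Put $g_k(s)=Y^{(k)}(s)B$. From (9) and Lemma 3, for every unit vector $e$,
$$\|g_k(s)\|\le C\nu(s)^{k+1},\qquad\|g_ke\|_{L^2(s,\infty)}\le C\nu(s)^{k+1/2},\qquad\int_s^\infty\|g_k\|\le Cn\,\nu(s)^k.\tag{10}$$
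Using the first bound for $s\le n$ and the third for $s>n$, we get
$$\int_0^s\|g_0\|\le\frac{Cn}{\nu(s)},\qquad\int_{s/2}^s\|g_k\|\le Cn\,\nu(s)^{k-1}.\tag{11}$$

**Step 3: A summation bound.** Let $F(s)$ be either a vector-valued function in $L^2(dt)$ or a matrix with the Frobenius norm. We claim that, in this norm, for $j+k\le p$ and $|\varphi|\le1$,
$$\|F(s)\|\le n\,\nu(s)^{k-1}\ \text{ for all }s\quad\Longrightarrow\quad\Big\|\int_0^\infty\varphi\,g_j^\top F\,ds\Big\|\le Cn^p.\tag{12}$$

By (10), the interval $[n,\infty)$ contributes at most $Cn^2\le Cn^p$. Split $[0,n]$ into $[0,1/n]$ and dyadic intervals. If $\nu$ denotes the value at the left end of such an interval $I$, then $|I|\le n/\nu^2$. Apply Cauchy–Schwarz in $s$, separately for each $t$ or each column. The contribution of $I$ is at most
$$\sup_{|e|=1}\|g_je\|_{L^2(I)}\;|I|^{1/2}\sup_I\|F\|\le Cn^{3/2}\nu^{p-3/2}.$$
Since $p\ge2$, these bounds form a geometric series with sum at most $Cn^p$.

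**Step 4: Existence and accuracy.** Use the coordinates with $P^*=I$. We first show that every trajectory satisfies
$$\|Y^{(k)}(s)x(\cdot)\|_2\le Cn\,\nu(s)^{k-1}\sqrt J,\qquad 0\le k\le p.\tag{13}$$
For $k=0$, variation of constants gives
$$Y(s)x(t)=Hx(t+s)-\int_0^sg_0(s-r)v(t+r)\,dr.$$
Here $\|Hx\|_2\le\sqrt J+\|v\|_2$, so (8) and (11) prove this case.

For the induction, let hats denote Fourier transforms of functions extended by zero to $t<0$. Put $y=Ux+Bv_*$, so that $\|y\|_2\le C\sqrt{nJ}$ by Lemma 2. Then
$$i\xi\hat x-x_0=\mathcal A\hat x+B\hat v=\Lambda\hat x+\hat y.$$
Write $\mathcal A\hat x=\alpha(\xi)\hat x+\zeta(\xi)$ as follows.

- For $|\xi|\le2\omega$, take $\alpha=i\xi$ and $\zeta=-x_0-B\hat v$.
- For $|\xi|>2\omega$, take $\alpha=0$ and $\zeta=\Lambda\hat x+\hat y-B\hat v$. In this range $|\hat x|\le2(|x_0|+|\hat y|)/|\xi|$.

Thus $|\alpha|\le2\omega$ and $\|\zeta\|_{L^2(\mathbb R)}\le C\sqrt{nJ}$. Plancherel's theorem and (9) give
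$$\|Y^{(k)}(s)x\|_2\le2\omega\|Y^{(k-1)}(s)x\|_2+C\nu(s)^{k-1/2}\sqrt{nJ}.$$
Since $1\le\nu\le n$, this proves (13).

Combining (6), (12) and (13) yields $\|B^\top Dx\|_2\le C\eta\sqrt J$. Cauchy–Schwarz in (6) also yields $\|D\|\le C\eta$. Define $S^+=-\mathcal L_KD$. Integrating $\frac d{dt}x^\top Dx$ gives
$$\int x^\top S^+x\,dt=x_0^\top Dx_0+2\int v^\top B^\top Dx\,dt,$$
so $\|S^+\|_J\le C\eta$.

For $N\ge Cn$, the continuous map $S\mapsto S^+$ therefore sends $\mathcal S$ into itself. By Brouwer's theorem it has a fixed point $S$, and $\sigma:=\|S\|_J\le C\eta$. At this point,
$$\mathcal L_K\Pi=-Q_K-S=\mathcal L_K(P_K+D).$$
Hence $\Pi=\hat P_K$ and $K=\mathcal F(K)$. By (7), $\operatorname{err}(\hat V^K)\le\sigma$.

Now regard $J$ and $J_S$ as bilinear forms. Let $a$ and $a^*$ be the trajectories of $K$ and $K^*$ from $x_0$, and let $d=a-a^*$. Optimality gives $J_S(a,d)=0=J(a^*,d)$. Thus
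$$J(d)=(J-J_S)(a,d)\le\sigma\sqrt{J(a)J(d)}.$$
Since $J(a)=J(a^*)+J(d)$, we conclude that $V^K\le V^*/(1-\sigma^2)$.

**Step 5: Attraction.** Keep this fixed point and switch to the coordinates with $W_*=I$. Dots now denote derivatives with respect to $K$ in a direction $Z$. It suffices to show that $\|B^\top\dot P_K\|_F$ and $\|B^\top\dot D\|_F$ are at most $C\eta\|Z\|_F$.

Let $\delta=K-B^\top P_K=B^\top D$ and $X(\xi)=(i\xi-\mathcal A)^{-1}B$. Step 4 with $x_0=0$ bounds the gain from $v$ to $\delta x$, so $\sup_\xi\|\delta X(\xi)\|\le C\eta$. Differentiating the Lyapunov equation gives $-\mathcal L_K\dot P_K=Z^\top\delta+\delta^\top Z$. Therefore
$$B^\top\dot P_KX+(B^\top\dot P_KX)^{\mathsf H}=(ZX)^{\mathsf H}\delta X+(\delta X)^{\mathsf H}ZX.$$
The two terms on the left are transforms of functions supported on opposite half-lines, so they are orthogonal in $L^2$. It follows that $\|B^\top\dot P_KW_K^{1/2}\|_F\le C\eta\|ZW_K^{1/2}\|_F$. Since $\frac23I\preceq W_K\preceq2I$, the first bound holds.

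Differentiating (6) expresses $B^\top\dot D$ as $\Gamma N^{-p}$ times a fixed linear combination of the integrals
$$\int\varphi_{j+k}\,g_j^\top\dot Y^{(k)}ds\qquad\text{and}\qquad\int\varphi_{j+k}\,(\dot Y^{(j)}B)^\top Y^{(k)}ds,\qquad j+k\le p.$$
We bound each by $Cn^p\|Z\|_F$. With $z(s)=Ze^{\mathcal As}$, we have $\dot Y=-\binom0I z-g_0*z$. For $0\le\tau\le s$, splitting the convolution at $\tau$ and differentiating in $s$ gives
$$(g_0*z)^{(k)}(s)=\int_0^\tau g_0(r)z^{(k)}(s-r)\,dr+\sum_{i<k}g_i(\tau)z^{(k-1-i)}(s-\tau)+\int_\tau^sg_k(r)z(s-r)\,dr.$$

For the first kind of integral, take $\tau=s/2$. By (9)–(11), $\|\dot Y^{(k)}(s)\|_F\le Cn\,\nu(s)^{k-1}\|Z\|_F$, and (12) applies.

For the second kind, take $\tau=0$. We have $\|z^{(i)}B\|_2\le Cn^i\|Z\|_F$ and $\|g_i(0)\|\le Cn^{i+1}$. Convolution with $g_j$ does not depend on coordinates, and has $L^2$ gain at most $Cn^j$ by (13) with $s=0$ and $x_0=0$. Hence $\|\dot Y^{(j)}B\|_2\le Cn^j\|Z\|_F$. Since $\|Y^{(k)}x_0\|_2\le Cn^k|x_0|$, Cauchy–Schwarz on each row of the integral completes the proof. ∎

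## C Proof of Theorem 2

Use the coordinates with $P^*=I$. Allow complex gains $K=K^*+\Delta$, keeping ordinary transposes in (3). Then $\mathcal F$ is holomorphic wherever $A_K$ is Hurwitz. Write $\|F\|_K=\sup_{|x|=1}\|Fe^{A_Kt}x\|_2$. Set
$$L=\exp(2\omega+4\sqrt{\omega n}),\qquad r=\frac1{512\,\omega nL},$$
and suppose $\|\Delta\|_*\le r$.

*Comparison of norms.* By Lemma 3, $\int\|\Delta e^{A_*t}B\|\,dt\le2nr\le1/2$. For a solution of $\dot x=A_Kx+Bv$, the input $v_*=v-\Delta x$ therefore satisfies
$$\|v_*\|_2\le2\big(\|v\|_2+r|x_0|\big),$$
first on finite horizons and then on $[0,\infty)$. So $A_K$ is Hurwitz and $W_K\preceq4I$. Variation of constants and Lemma 3, applied in each direction, show that $\|\cdot\|_K$ and $\|\cdot\|_*$ differ by a factor of at most $1+4nr\le2$. In particular $\|H_K\|_K\le3$.

Let $M=\int_0^\infty\varphi(s)(F_1e^{A_Ks})^\top F_2e^{A_Ks}ds$ with $|\varphi|\le1$. Then
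$$\|M\|\le\|F_1\|_K\|F_2\|_K,\qquad\|B^\top M\|_*\le8n\|F_1\|_K\|F_2\|_K.\tag{$*$}$$
The first bound is Cauchy–Schwarz. For the second, apply Minkowski's inequality and Lemma 3 to
$$B^\top Me^{A_Kt}x=\int\varphi(s)(F_1e^{A_Ks}B)^\top F_2e^{A_K(s+t)}x\,ds.$$

*Quadrature error.* The inequality $|f(0)|^2\le2\|f\|_2\|f'\|_2$ gives $\|\Delta\|^2\le2\|A_*\|r^2$, so $\|B\Delta\|\le3\omega nr$. For $|z|\le2$, Lemma 2 gives $\|e^{zA_*}\|\le L$, and variation of constants then gives $\|e^{zA_K}\|\le2L$. By Cauchy's estimate, $\|A_K^k\|\le2L\,k!\,2^{-k}$.

The Gauss rule has positive weights and is exact up to degree $2N-1$. By Taylor's formula, its error is at most $2\|f^{(2N)}\|_{L^1}/(2N-1)!$. So $D_K$ has the form (6), with prefactor $2/(2N-1)!$ and only the terms $j+k=2N$. Applying $(*)$ to each term gives
$$\|D_K\|\le9\eta,\qquad\|B^\top D_K\|_*\le72n\eta,\qquad\text{where now }\ \eta=16N(2N+1)L^24^{-N}.$$
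For $N\ge C\sqrt n$, we have $\eta\le3^{-N}$ and $72n\eta\le r/16$.

*Contraction.* The Riccati equation gives $\mathcal L_K(P_K-P^*)=-\Delta^\top\Delta$. So $(*)$ applies to $P_K-P^*$ with $F_1=F_2=\Delta$, and
$$\|\mathcal F(K)-K^*\|_*\le32n\|\Delta\|_*^2+72n\eta\le r/8.$$
By Cauchy's estimate, the derivative of $\mathcal F$ has norm at most $1/4$ on the ball of radius $r/2$. Hence $\mathcal F$ is a contraction of the real ball of that radius into itself, and $r/2\ge e^{-C\sqrt n}$.

By the last display, the fixed point satisfies $\|\bar K-K^*\|_*\le75n\eta$. Thus $\operatorname{err}(V^{\bar K})\le(150n\eta)^2$ and $\operatorname{err}(\hat V^{\bar K})\le(150n\eta)^2+9\eta$. For $C$ large, these are at most $4^{-N}$ and $2^{-N}$. ∎

## D Proof of Theorem 3

**Step 1: Trajectories of (4).** Since $\|e^{-At}\|\le e^{-t/4}$, each $u\in L^2$ belongs to exactly one trajectory:
$$x(t)=-\int_t^\infty e^{A(t-s)}Bu(s)\,ds,\qquad\|x\|_2\le4\|u\|_2,\qquad|x(t)|^2\le2\|u\|_2^2.\tag{14}$$
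The entries of $e^{-As}B$ span the functions $e^{-s/2}\times(\text{polynomial of degree}<n)$. Let $\pi_n$ be the orthogonal projection onto this space. Two controls have the same initial state exactly when they have the same projection. Since $16q\le\varepsilon$,
$$\|\pi_nu\|_2^2\le V^*(x_0)\le(1+\varepsilon)\|\pi_nu\|_2^2.\tag{15}$$

**Step 2: Short pulses are nearly optimal.** The orthonormal Laguerre functions $\ell_k(t)=e^{-t/2}L_k(t)$ satisfy $-(t\ell_k')'+\frac t4\ell_k=(k+\frac12)\ell_k$. Those with $k<n$ span the range of $\pi_n$. For a compactly supported Lipschitz function $f$, Bessel's inequality in the energy inner product of this equation gives
$$\|f-\pi_nf\|_2^2\le\frac1n\int_0^\infty t\,(f'^2+f^2)\,dt.\tag{16}$$

Suppose $\|f\|_2=1$, $f$ is supported in $[0,1]$, and the right side of (16) is at most $\varepsilon$. Let $x_0$ be the initial state that (14) assigns to the control $f$. Let $(x,u)$ be the trajectory from $x_0$ under a gain $K$ with $\operatorname{err}(V^K)\le\varepsilon$. Then $\pi_nu=\pi_nf$, and (15) gives
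$$\|u\|_2^2\le(1+\varepsilon)^2\|\pi_nf\|_2^2\le2.$$
Hence $\|u-\pi_nf\|_2^2\le3\varepsilon$ and $\|u-f\|_2^2\le8\varepsilon$. Applying (15) to the shifted trajectory shows that $V^*(x(t))\le16\varepsilon$ for all $t\ge1$.

Assume, for a contradiction, that $\operatorname{err}(\hat V^K)\le1/2$. Write $l(t)$ for the utility along this trajectory. For every $s\ge0$, equation (2) gives
$$\tfrac12V^*(x(s))\le\sum_jw_j\,l(s+t_j)+24\varepsilon.\tag{$**$}$$

**Step 3: Case (a).** Consider the span of the functions $\sin(k\pi t)\mathbf 1_{[0,1]}(t)$ for $1\le k\le N+1$. For every unit vector $f$ in it, the right side of (16) is at most
$$\frac{\pi^2(N+1)^2+1}{n}\le\frac{41N^2}{n}\le\varepsilon.$$
The control $u$ depends linearly on $f$, and the span has dimension $N+1$. So we can choose $f$ with $u(t_j)=0$ at all $N$ nodes. By (14),
$$\sum_jw_jl(t_j)=q\sum_jw_j|x(t_j)|^2\le4q\sum_j|w_j|\le\varepsilon.$$
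Also $V^*(x_0)\ge1-\varepsilon$. Thus $(**)$ at $s=0$ gives $(1-\varepsilon)/2\le25\varepsilon$, which is false for $\varepsilon=1/100$.

**Step 4: Case (b).** Let $f$ be the normalization of $\sin(2\pi t/h)\mathbf 1_{[h/2,h]}(t)$. For $0\le s\le h/2$, the shift $f(\cdot+s)$ has unit norm and is supported in $[0,h]$. For each such shift, the right side of (16) is at most $(4\pi^2/h+h)/n\le41N/n\le\varepsilon$. By (15),
$$V^*(x(s))\ge\|\pi_nu(\cdot+s)\|_2^2\ge\big(1-\sqrt\varepsilon-\sqrt{8\varepsilon}\big)^2\ge0.64.$$

The intervals $(t_j,t_j+h/2)$ are disjoint, and $f$ vanishes on them. Since $l\ge0$ and $w_j\le\gamma h$,
$$\frac2h\int_0^{h/2}\sum_jw_j\,l(s+t_j)\,ds\le2\gamma\big(q\|x\|_2^2+\|u-f\|_2^2\big)\le20\gamma\varepsilon=0.05.$$
Averaging $(**)$ over $s\in(0,h/2)$ gives $0.32\le0.05+0.06$, a contradiction. ∎

## E Proof of Theorem 4

**(a)** Consider any single-input problem with $\operatorname{tr}A\ge0$, and put $\kappa_i=K_iB$. If $K_i$ is stabilizing, then
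$$\kappa_i>\operatorname{tr}A,\qquad\tfrac h2\kappa_{i+1}\ge\big(\tfrac h2\kappa_i\big)^2,\qquad V^{K_i}(B)\ge\kappa_i/2.\tag{17}$$
The first inequality says that $\operatorname{tr}A_{K_i}<0$. The second follows from $\hat P_K\succeq\frac h2Q_K$, obtained by keeping only the first term in (3). For the third, the Lyapunov equation gives $\operatorname{tr}(P_K^{-1}Q_K)=-2\operatorname{tr}A_K\le2KB$, so
$$(KB)^2\le B^\top Q_KB\le2(KB)\,B^\top P_KB.$$

For (4), $\operatorname{tr}A=n/2$. If $N\le n/4+1$, then $\frac h2\kappa_0>1$, and (17) proves the claim.

**(b)** Use the coordinates with $P^*=I$. Then $|B|^2=K^*B>n/2$. By (14), $\|Q\|\le2q$, and by Lemma 2 with $\omega=2$, $\|A_*\|\le4n$. Since $Q_{K^*}=Q+BB^\top=-(A_*+A_*^\top)$,
$$-B^\top(\mathcal L_{K^*}Q_{K^*})B=|B|^2B^\top Q_{K^*}B-2B^\top QA_*B\ge|B|^2\big(|B|^4-16qn\big)\ge\frac{n^2}{8}|B|^2.$$

Suppose one value iterate has error at most $(nh)^2$, and let $K$ be the next gain, assumed stabilizing. Then $\|K-K^*\|\le C\sqrt n\,(nh)^2$. Hence $\|A_K\|,\|Q_K\|\le Cn$, and
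$$\|\mathcal L_KQ_K-\mathcal L_{K^*}Q_{K^*}\|\le Cn^2(nh)^2.$$
Summing the geometric series in (3) gives $\hat P_K=-\frac h2\coth(\frac h2\mathcal L_K)Q_K$. For small $nh$, the Laurent series of $\coth$ yields
$$\Big\|\hat P_K-P_K+\frac{h^2}{12}\mathcal L_KQ_K\Big\|\le C(nh)^4.$$
Because $P_K\succeq I$, evaluating at $x=B$ gives
$$\operatorname{err}(\hat V^K)\ge\frac{(nh)^2}{96}-C(nh)^4\ge c(n/N)^2$$
when $N\ge Cn$. ∎

## F Proof of Lemma 1

The trapezoidal error is at most $\frac{h^2}8\|f''\|_{L^1}$. For any evenly spaced rule of order $p$, applying Definition 1 to a bump of height 1 and width $h$ at $t_j$ gives $|w_j|\le Ch$. It remains to find the order of BQ. We use exponential localization, as is standard for splines (Demko, 1977). Constants here depend on the kernel.

For the Matérn kernel $k$ with length scale $\rho$, the native inner product is $\sum_{j\le b}c_j\int_{\mathbb R}f^{(j)}g^{(j)}$ with all $c_j>0$. The quadrature error is represented by
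$$\chi=\int_0^1k(\cdot,s)\,ds-\sum_jw_jk(\cdot,t_j),$$
and the equations defining the BQ weights say that $\chi(t_j)=0$ for all $j$.

On each side of $[0,1]$, the function $\chi$ is $e^{-|t|/\rho}$ times a polynomial of degree less than $b$. It is therefore determined there by its derivatives of order less than $b$ at the endpoint. Integrating by parts on these two half-lines gives
$$\int_0^1f-\sum_jw_jf(t_j)=\sum_{j\le b}c_j\int_0^1\chi^{(j)}f^{(j)}+\beta(\chi,f).\tag{18}$$
Here $\beta$ is a fixed bilinear form in the derivatives of order less than $b$ at 0 and 1.

Fix $t_*\in[0,1]$ and $\theta\in(0,1]$. Put
$$\psi(t)=\exp\Big(-\theta\sqrt{1+(t-t_*)^2/h^2}\Big),\qquad E^2=\int_0^1\psi\,|\chi^{(b)}|^2.$$
Then $|\psi^{(j)}|\le C\theta h^{-j}\psi$ for $1\le j\le b$. On any $b$ consecutive cells, $\psi$ varies by a bounded factor, and each $\chi^{(j)}$ with $j<b$ has a zero by Rolle's theorem. Integrating from these zeros gives, for $j<b$,
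$$\int_0^1\psi|\chi^{(j)}|^2\le Ch^{2(b-j)}E^2,\qquad\psi(t)|\chi^{(j)}(t)|^2\le Ch^{2(b-j)-1}E^2.$$

Take $f=\psi\chi$ in (18). This function vanishes at the nodes, so the left side is at most $C(h/\theta)^{1/2}h^bE$. The right side is at least $(c_b-C\theta-Ch)E^2$. Fixing $\theta$ small gives $E\le Ch^{b+1/2}$ for small $h$. Evaluating the pointwise bound at $t=t_*$ shows that $|\chi^{(j)}(t_*)|\le Ch^{2b-j}\le Ch^{b+1}$ for $j<b$, uniformly in $t_*$.

Finally, integrate the term $j=b$ of (18) by parts once. Every resulting term pairs a derivative of $\chi$ of order less than $b$ with a quantity bounded by $C\sum_{j\le b+1}\|f^{(j)}\|_{L^1}$. This proves order $b+1$ for large $N$. Enlarging $\Gamma$ covers the finitely many remaining values. ∎
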